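# Period lengths that close the integrality gap of discrete-time production planning formulations for continuous processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which period lengths make a discrete-time mixed-integer programming (MIP) formulation for multi-stage continuous processes *tight*, meaning that its LP-relaxation has an integral optimal solution for the given costs. The formulation has assignment constraints, material balances, storage limits and finitely many delivery dates. Its data are rational, and it has no changeovers or transfer delays. For every plant, the numbers of periods that give a tight formulation form a computable, ultimately periodic set. Conversely, every ultimately periodic set of positive integers arises in this way. Deciding whether a tight period length exists is Ackermann-complete, and so is deciding whether some period length makes the MIP feasible. In particular, no primitive recursive function bounds the number of periods needed. The lower bounds hold even when the assignment constraints and the material balances each describe an integral polytope for every admissible period length.

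*Keywords:* Production planning; Mixed-integer programming; Time discretization; Integrality gap; Vector addition systems

## 1. Introduction

Discrete-time formulations based on the state-task network of Kondili, Pantelides, and Sargent (1993) require a choice of period length. Maravelias and Papalamprou (2009) asked which choice makes the formulation of a continuous process as tight as possible. They split the constraints into an assignment subproblem, which is integral, and a material balance subproblem. Using κ-regularity (Appa & Kotnyek, 2004), they showed that a suitable period length makes the second subproblem integral too. Later work found special cases with totally unimodular matrices (Papalamprou & Maravelias, 2010) and described the network structure of more general models (Maravelias, 2012). However, the intersection of two integral polytopes need not be integral. These results therefore leave open which period lengths close the gap of the *complete* formulation.

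Results in neighboring areas do not settle this question. The theory of separated continuous linear programs concerns the relaxation in continuous time (Anderson, Nash, & Perold, 1983; Pullan, 1995; Weiss, 2008), and approximation schemes for it leave a positive error (Fleischer & Sethuraman, 2005). Periodicity theorems for parametric integer programs assume a fixed number of variables (Chen, Li, & Sam, 2012), whereas refining a time grid adds variables.

We answer the question for rational data and time-invariant rates and costs, without changeovers or transfer delays. Call the number of periods $N$ *tight* if the LP-relaxation has an integral optimal solution. We prove three results.

1. For every plant, the set of tight $N$ is ultimately periodic and can be computed.
2. Every ultimately periodic set of positive integers is the set of tight $N$ for some plant.
3. Deciding whether a tight $N$ exists is Ackermann-complete, as is deciding whether the MIP is feasible for some $N$.

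Result 2 and the lower bounds in result 3 need only tasks that convert one chemical into another at unit rate. To our knowledge, not even the decidability of these questions was known.

Section 2 collects the known results that we use, and Section 3 states the formulation. Section 4 proves periodicity. Section 5 proves the converse and the complexity results, and Section 6 gives an illustration and a discussion.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $i\in\mathbf I,\ j\in\mathbf J,\ k\in\mathbf K$ | Tasks, units, chemicals |
| $\mathbf I_j$ | Tasks of unit $j$ |
| $N,\ \Delta t$ | Number and length of periods |
| $W_n,\ S_n$ | Task levels in period $n$; inventories at time point $n$ |
| $A$ | Matrix of net production rates |
| $\sigma,\ \zeta$ | On-hand inventories; storage capacities |
| $\theta,\ \pi$ | Holding and processing costs |
| $\tau_r,\ V_r$ | Delivery dates; net deliveries |
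| $\mathbf T$ | Set of tight $N$ |

## 2. Background

### 2.1. Preliminaries

A set of positive integers is *ultimately periodic* if there are $t,p\ge1$ such that, for all $N\ge t$, it contains $N$ if and only if it contains $N+p$. To *compute* the set means to find $t$, $p$ and its members below $t+p$. A running time is *elementary* if it is bounded by a tower of exponentials of fixed height. The results in this section are known and are quoted without proof.

### 2.2. Presburger sets and test sets

**Definition 1.** A subset of $\mathbb Z^d$ is a *Presburger set* if it is defined by linear inequalities and congruences with integer coefficients, Boolean operations, and quantifiers over the integers.

A Presburger subset of $\mathbb Z_+^d$ is a finite union of *linear sets* $\{b+t_1p_1+\dots+t_mp_m: t\in\mathbb Z_+^m\}$ with $b,p_1,\dots,p_m\in\mathbb Z_+^d$ (Ginsburg & Spanier, 1966). Such a description can be found in elementary time.

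**Theorem 1** (Graver, 1975; Murota, Saito, & Weismantel, 2004). *For every integral matrix $B$ one can compute, in elementary time, a finite set $\mathbf H$ of integral vectors in its kernel with the following property. Let $\mathbf P$ be the set of integral solutions of $Bx=b$ in which some specified coordinates are nonnegative, and let $f$ be separable and convex. Then $x\in\mathbf P$ minimizes $f$ over $\mathbf P$ if and only if $f(x+g)\ge f(x)$ for all $g\in\mathbf H$ with $x+g\in\mathbf P$.*

### 2.3. Vector addition systems

**Definition 2.** A *vector addition system with states* (VASS) is a finite directed graph with an initial state $q_0$, a final state $q_f$, and an integral vector on each arc. Traversing an arc, called a *transition*, adds its vector to a vector of counters. An *accepting run* is a walk from $q_0$ to $q_f$ along which the counters start at zero, stay nonnegative, and end at zero.

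This model is equivalent to Petri nets.

**Theorem 2** (Hauschildt & Jantzen, 1994; see also Anand, Schmitz, Schütze, & Zetzsche, 2024). *Mark some transitions of a VASS. The set of integers $N\ge1$ such that some accepting run traverses marked transitions exactly $N$ times is ultimately periodic and can be computed.*

**Theorem 3** (Leroux & Schmitz, 2019; Czerwiński & Orlikowski, 2021; Leroux, 2021). *Deciding whether a VASS has an accepting run is Ackermann-complete.*

Completeness refers to primitive recursive reductions. An Ackermann-complete problem is decidable, but not in primitive recursive time (Schmitz, 2016).

## 3. Problem statement and formulation

We choose the time unit so that the horizon is 1. Every task belongs to a unit. While task $i$ runs, it produces chemical $k$ at the net rate $a_{ki}$. We assume $0\le\sigma\le\zeta$, where capacities may be infinite.

Deliveries and shipments take place at dates $\tau_1<\dots<\tau_R=1$, with $\tau_1>\tau_0=0$. They are described by a continuous vector $V$ in a polytope $\mathbf V$. Its components include the net delivery $V_r\in\mathbb R^{\mathbf K}$ at each date. This covers fixed demands, variable shipments and backlogs. All data are rational, and we refer to them together as a *plant*.

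We call $N$ *admissible* if every $N\tau_r$ is an integer. With $\Delta t=1/N$ and $S_0=\sigma$, the formulation is

$$\min\ \Delta t\sum_{n=1}^N\left(\theta^{\mathsf T}S_n+\pi^{\mathsf T}W_n\right)+c^{\mathsf T}V \tag{1}$$

$$\sum_{i\in\mathbf I_j}W_{in}\le1,\qquad W_{in}\in\{0,1\}\qquad\forall j,n, \tag{2}$$

$$S_n=S_{n-1}+\Delta t\,AW_n+\sum_{r:\,N\tau_r=n}V_r,\qquad 0\le S_n\le\zeta\quad\forall n,\qquad V\in\mathbf V. \tag{3}$$

Eq. (2) is the assignment subproblem, and Eq. (3) with $0\le W\le1$ is the material balance subproblem. The LP-relaxation replaces Eq. (2) by

$$W_n\in\mathbf Q=\Big\{W\ge0:\ \sum_{i\in\mathbf I_j}W_i\le1\ \ \forall j\Big\}.$$

Below, a *solution* is a feasible point of the relaxation. It is *binary* if all $W_n$ are binary.

**Definition 3.** An admissible $N$ is *tight* if the LP-relaxation has a binary optimal solution. The set of tight $N$ is denoted by $\mathbf T$.

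If all costs are zero, $\mathbf T$ is the set of $N$ for which the MIP is feasible.

From now on we use the scaled variables $s_n=NS_n$ and $v=NV$, and we multiply the objective by $N^2$. The balances and the cost become

$$s_0=N\sigma,\qquad s_n=s_{n-1}+AW_n+\sum_{r:\,N\tau_r=n}v_r,\qquad 0\le s_n\le N\zeta,\qquad v\in N\mathbf V, \tag{4}$$

$$\sum_{n=1}^N\theta^{\mathsf T}s_n+N\sum_{n=1}^N\pi^{\mathsf T}W_n+Nc^{\mathsf T}v. \tag{5}$$

## 4. Periodicity of the tight period lengths

A finite capacity $\zeta_k$ can be replaced by an additional chemical that measures the free space in the tank and has no holding cost. In this section we therefore assume that the only inventory bounds are $s_n\ge0$.

Period $n$ is a *date period* if $n=N\tau_r$ for some $r$, and *ordinary* otherwise. Interval $r$ consists of $m_r=N(\tau_r-\tau_{r-1})-1$ ordinary periods followed by one date period.

### 4.1. Ordering of the periods

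The *drift* of $W\in\mathbf Q$ is $d(W)=\theta^{\mathsf T}AW$. For $\mathbf Z\subseteq\mathbf K$, define

$$\mathbf Q_{\mathbf Z}^-=\{W\in\mathbf Q:(AW)_k\le0\ \ \forall k\in\mathbf Z\},\qquad \mathbf Q_{\mathbf Z}^+=\{W\in\mathbf Q:(AW)_k\ge0\ \ \forall k\in\mathbf Z\}.$$

Let $\lambda_1<\dots<\lambda_L$ be the drifts of the vertices of all these polytopes. These numbers do not depend on $N$. Taking $\mathbf Z=\emptyset$ shows that every drift lies in $[\lambda_1,\lambda_L]$.

The next result is a discrete-time counterpart of the finite, monotone structure of optimal solutions of separated continuous linear programs (Anderson et al., 1983; Weiss, 2008).

**Proposition 1.** *If $n$ and $n+1$ are ordinary periods, then every optimal solution satisfies $d(W_n)\le\lambda_l\le d(W_{n+1})$ for some $l$.*

**Proof.** Let $\mathbf Z=\{k:s_{kn}=0\}$. Since $s_{n-1}\ge0$ and $s_{n+1}\ge0$, we have $W_n\in\mathbf Q_{\mathbf Z}^-$ and $W_{n+1}\in\mathbf Q_{\mathbf Z}^+$. Write each as a convex combination, with positive weights, of vertices of its polytope. Let $p$ be a vertex of largest drift in the first combination, and $p'$ a vertex of smallest drift in the second. Then $d(W_n)\le d(p)$ and $d(p')\le d(W_{n+1})$, so it suffices to prove $d(p)\le d(p')$.

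Suppose that $d(p)>d(p')$. Add $\varepsilon(p'-p)$ to $W_n$ and subtract it from $W_{n+1}$. For small $\varepsilon>0$, both vectors remain in $\mathbf Q$. The only inventory vector that changes is $s_n$. It changes by $\varepsilon A(p'-p)$, which is nonnegative on $\mathbf Z$, so the new point is feasible for small $\varepsilon$. The processing cost is unchanged, and the holding cost falls by $\varepsilon(d(p)-d(p'))$. This contradicts optimality. □

**Definition 4.** A solution is *sorted* if each interval can be cut into $2L$ consecutive, possibly empty, blocks as follows.

- Every period in block $2l-1$ has drift $\lambda_l$.
- For $l<L$, block $2l$ has at most one period, with drift in $[\lambda_l,\lambda_{l+1}]$.
- Block $2L$ is the date period.

By Proposition 1, the drifts of an optimal solution are nondecreasing along the ordinary periods of an interval, and no two of them lie in the same open interval $(\lambda_l,\lambda_{l+1})$. Hence every optimal solution is sorted.

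### 4.2. A condensed formulation

Consider a sorted solution together with its blocks. For block $b$ of interval $r$, let $\ell_{rb}$ be its length, $X_{rb}$ the sum of its vectors $W_n$, and $e_{rb}$ the inventory at its end. These quantities satisfy

$$\ell_{rb}\ge0,\qquad X_{rb}\in\ell_{rb}\mathbf Q,\qquad \sum_b\ell_{rb}=m_r+1,\qquad \ell_{r,2L}=1,\qquad d(X_{r,2l-1})=\lambda_l\ell_{r,2l-1}, \tag{6}$$

$$\ell_{r,2l}\le1,\qquad \lambda_l\ell_{r,2l}\le d(X_{r,2l})\le\lambda_{l+1}\ell_{r,2l}\qquad(l<L), \tag{7}$$

$$e_{rb}=e_{r,b-1}+AX_{rb}+[b=2L]\,v_r\ge0,\qquad e_{10}=N\sigma,\qquad e_{r+1,0}=e_{r,2L},\qquad v\in N\mathbf V. \tag{8}$$

Here $[\cdot]$ is 1 if the condition holds and 0 otherwise. For $l<L$, we also define

$$u_{rl}=\frac{d(X_{r,2l})-\lambda_l\ell_{r,2l}}{\lambda_{l+1}-\lambda_l}+\sum_{2l<b<2L}\ell_{rb}. \tag{9}$$

We call $y=(\ell,X,e,v,u)$ the *summary* of the solution. Let $\mathbf Y(N)$ be the set of all $y$ that satisfy Eqs. (6)–(9) and have integral $\ell$. This linear system has a fixed matrix, and its right hand side is affine in $N$.

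Let $\psi$ be the convex piecewise linear function that interpolates $u(u+1)/2$ at the integers. Define

$$\Phi_N(y)=\sum_r\Big(m_r\theta^{\mathsf T}e_{r0}+\lambda_1\frac{m_r(m_r+1)}2+\sum_{l<L}(\lambda_{l+1}-\lambda_l)\psi(u_{rl})+\theta^{\mathsf T}e_{r,2L}\Big)+N\sum_{r,b}\pi^{\mathsf T}X_{rb}+Nc^{\mathsf T}v.$$

**Proposition 2.** *A sorted solution with summary $y$ has cost $\Phi_N(y)$, and every $y\in\mathbf Y(N)$ is the summary of a sorted solution. Hence the optimal value of the relaxation is the minimum of $\Phi_N$ over $\mathbf Y(N)$.*

**Proof.** Fix an interval $r$, put $m=m_r$, and let $d_1,\dots,d_m$ be the drifts of its ordinary periods. Their holding cost is

$$m\,\theta^{\mathsf T}e_{r0}+\sum_{t=1}^m(m-t+1)d_t.$$

Write $d_t=\lambda_1+\sum_{l<L}(\lambda_{l+1}-\lambda_l)f_{lt}$, where $f_{lt}$ is $(d_t-\lambda_l)/(\lambda_{l+1}-\lambda_l)$ truncated to $[0,1]$. Then $f_{lt}=0$ before block $2l$, and $f_{lt}=1$ on the $h$ ordinary periods after it. Let $\varphi$ be its value in block $2l$, with $\varphi=0$ if that block is empty. Eq. (9) gives $u_{rl}=h+\varphi$, and

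$$\sum_t(m-t+1)f_{lt}=\frac{h(h+1)}2+\varphi(h+1)=\psi(u_{rl}).$$

Adding the date periods and the other cost terms gives $\Phi_N(y)$.

Conversely, given $y\in\mathbf Y(N)$, set $W_n=X_{rb}/\ell_{rb}$ throughout each nonempty block. Inventories inside a block are convex combinations of the nonnegative inventories at its ends. The resulting solution is therefore feasible and sorted. The last statement follows because every optimal solution is sorted. □

**Proposition 3.** *There is a positive integer $\kappa$, independent of $N$, such that $\kappa A$ and $\kappa\sigma$ are integral and the following hold.*

*(a) If $\mathbf Y(N)\ne\emptyset$, then $\Phi_N$ has a minimizer $y\in\mathbf Y(N)$ with $\kappa y$ integral.*

*(b) If $N$ is tight, then some binary optimal solution has a summary $y$ with $\kappa y$ integral.*

*(c) The set $\mathbf O$ of integral vectors $(N,\kappa y)$ such that $y$ minimizes $\Phi_N$ over $\mathbf Y(N)$ is a Presburger set.*

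*The integer $\kappa$ and a formula for $\mathbf O$ can be computed in elementary time.*

**Proof.** (a) Fix the lengths $\ell$ of a minimizer. The other coordinates range over a polytope with a fixed matrix, and the right hand side has a common denominator independent of $N$ and $\ell$. By Cramer's rule, the vertices also have such a denominator. On this polytope each $u_{rl}$ stays between two consecutive integers. Hence $\Phi_N$ is affine there, and some vertex is optimal.

(b) Fix the binary $W$ of an optimal solution and optimize again over $v$. The cost is affine in $v$. The constraints are $v\in N\mathbf V$ and lower bounds on the partial sums $v_1+\dots+v_r$. Each lower bound is a componentwise maximum of vectors $-N\sigma-A(W_1+\dots+W_n)$. Again the matrix is fixed and the right hand side has a fixed denominator, so the same holds for an optimal vertex $v$. The resulting solution is optimal and hence sorted. Its summary is a fixed rational linear function of $N$, $v$ and the integral vectors $\ell$ and $X$.

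We take for $\kappa$ a common multiple of the denominators in (a) and (b) and those of $A$ and $\sigma$.

(c) Let $x$ consist of the lengths $\ell$, the other coordinates of $\kappa y$, and integral slack variables. The points of $\mathbf Y(N)$ with $\kappa y$ integral correspond to the integral solutions of a system $Bx=b_0+Nb_1$ with sign constraints, where $B$, $b_0$ and $b_1$ are fixed and integral. By (a), it suffices to express optimality among these points.

For each $N$, the function $\Phi_N$ is separable and convex in $x$. By Theorem 1, $x$ is optimal if and only if, for every $g$ in a fixed finite set, either $x+g$ violates a sign constraint or $\Phi_N(x+g)-\Phi_N(x)\ge0$.

The linear terms of $\Phi_N$ contribute an affine function of $N$ to this difference. The function $\psi(u)-u(u+1)/2$ has period 1. Thus, for fixed $\delta$, the difference $\psi(u+\delta)-\psi(u)$ is affine in $u$ on each residue class of $\kappa u$ modulo $\kappa$. Each optimality condition is therefore a Boolean combination of linear inequalities and congruences in $(N,x)$. Quantifying over the slack variables gives a formula for $\mathbf O$.

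There are at most exponentially many drifts $\lambda_l$, and every step above takes elementary time. □

### 4.3. Binary optimal solutions

**Theorem 4.** *For every plant as in Section 3, the set $\mathbf T$ is ultimately periodic and can be computed. Moreover, one can construct in elementary time a VASS that has an accepting run if and only if $\mathbf T\ne\emptyset$.*

**Proof.** We build a VASS that guesses a sorted binary solution and then checks its summary. It has one *inventory counter* per chemical, which holds $\kappa s_k$. It also has *recording counters* $N$, $\ell_{rb}$, $X_{rb,i}$, $v^+_{rk}$ and $v^-_{rk}$. Its states form a sequence of phases, joined by transitions with no effect.

*Initial phase.* A marked loop adds 1 to counter $N$ and adds $\kappa\sigma$ to the inventory counters. No other transition is marked.

*Block $(r,b)$ with $b<2L$.* There is a loop for every binary $W\in\mathbf Q$ whose drift is allowed in this block by Definition 4. It adds $\kappa AW$ to the inventory counters, $W$ to $X_{rb}$, and 1 to $\ell_{rb}$.

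*Block $(r,2L)$.* This block has three steps.

1. For each $k$, a loop adds 1 to inventory counter $k$ and to $v^+_{rk}$.
2. Exactly one transition is taken, for an arbitrary binary $W\in\mathbf Q$, with the same effect as in the other blocks.
3. For each $k$, a loop subtracts 1 from inventory counter $k$ and adds 1 to $v^-_{rk}$.

These steps realize the net delivery $v_r=(v_r^+-v_r^-)/\kappa$. Since $v_r^+$ may be arbitrarily large, the only restriction is that the inventory be nonnegative at the end of the date period.

*Final phase.* Consider the counter vectors whose recorded values of $N$, $\ell$, $X$ and $v_1,\dots,v_R$ agree with some member of $\mathbf O$. By Proposition 3(c) they form a Presburger set, and thus a finite union of linear sets. The VASS chooses one linear set, subtracts its base vector once and its periods any number of times, and enters $q_f$. It can finish with all counters at zero exactly when the counter vector was in the union.

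An accepting run that uses the marked loop $N$ times describes a sorted binary solution whose summary minimizes $\Phi_N$. By Proposition 2 this solution is optimal, so $N\in\mathbf T$. Conversely, if $N\in\mathbf T$, the solution in Proposition 3(b) gives an accepting run that uses the marked loop $N$ times. Theorem 2 completes the proof. □

## 5. Converse and complexity

**Definition 5.** A plant is *simple* if each task belongs to exactly one unit and converts one chemical into another at rate 1, and every storage capacity is zero or infinite.

For a simple plant, Eq. (4) is a flow balance on a time-expanded network. We first show that shared units allow such a plant to impose more general balances.

### 5.1. Signal systems

**Definition 6.** A *signal system* consists of a finite set of signals, partitioned into groups, and a finite set of tanks. Tank $k$ has an initial level $g_k\ge0$ and coefficients $\alpha_{kx}\in\{0,1,-1\}$. Signal $x$ *fills* the tank if $\alpha_{kx}=1$ and *drains* it if $\alpha_{kx}=-1$. A *schedule* for $N$ periods consists of numbers $w_{xn}\ge0$ such that

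$$\sum_{x\in G}w_{xn}=1,\qquad Ng_k+\sum_x\alpha_{kx}\sum_{t\le n}w_{xt}\ge0 \tag{10}$$

for every group $G$, tank $k$ and period $n$.

The next construction equalizes flows through saturated shared capacities, an idea that goes back to Itai (1978).

**Proposition 4.** *From a signal system one can construct, in polynomial time, a simple plant with fixed demands at time 1 and the following properties. Each tank is a chemical, and each pair $(k,x)$ with $\alpha_{kx}\neq0$ is a task, called a valve.*

*(a) Every solution determines a schedule $w$, which is binary if the solution is. Each valve that drains a tank for signal $x$ runs at level $w_{xn}$.*

*(b) Every schedule is determined by a solution, which is binary if the schedule is.*

**Proof.** A *line* is a chain of tasks on prescribed distinct units. It starts from a private raw material with on-hand inventory 1, and its intermediates have zero capacity. All tasks of a line therefore run at the same level in each period. All other chemicals have infinite capacity. Tank $k$ has on-hand inventory $g_k$, and products start at zero.

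For each signal $x$ we create two lines, $x$ and $\bar x$, with levels $w_{xn}$ and $\bar w_{xn}$. Both visit a unit $U_x$. For each group $G$, the lines $x$ with $x\in G$ also visit a common unit $U_G$, and they end in a common product with demand 1. The lines $\bar x$ with $x\in G$ end in a second common product, with demand $|G|-1$.

The unit $U_G$ and the first demand force $\sum_{x\in G}w_{xn}=1$ in every period. The units $U_x$ give $\bar w_{xn}\le1-w_{xn}$, and the second demand then forces equality.

Each valve $(k,x)$ is placed on a new unit, which line $\bar x$ also visits. Its level is thus at most $w_{xn}$. A filling valve moves material to tank $k$ from a private raw material with inventory 1.

A draining valve moves material from tank $k$ to a new product with demand 1. This product is also made by an auxiliary task, from a private raw material with inventory 1. The auxiliary task is placed on a further new unit, which line $x$ visits, so its level is at most $1-w_{xn}$. The demand can be met only if the valve runs at level exactly $w_{xn}$ in every period.

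The inventory of chemical $k$ is therefore at most the tank level in Eq. (10), which proves (a). For (b), run line $x$ and all valves of $x$ at level $w_{xn}$. Run line $\bar x$ and the auxiliary tasks of $x$ at level $1-w_{xn}$. □

A tank that no signal fills is reproduced exactly. We may therefore give it a holding cost, a capacity or a delivery, and we may put processing costs on its valves.

### 5.2. Encoding a vector addition system

Call a VASS *normalized* if it satisfies the following conditions.

- It has no loops, and $q_0\ne q_f$.
- Each transition changes at most one counter, by $\pm1$.
- No transition leaves $q_f$, and transitions entering $q_f$ change no counter.

Any VASS can be normalized in elementary time without changing whether it has an accepting run. Subdivide each transition, performing increments before decrements, and add a new final state.

**Theorem 5.** *Let $\Lambda$ be the set of lengths of the accepting runs of a normalized VASS. One can construct, in polynomial time, simple plants of each of the following kinds.*

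*(a) A plant with fixed demands, holding costs and processing costs, for which $\mathbf T=\Lambda$.*

*(b) A plant with fixed demands whose only cost is the holding cost of one chemical, for which $\mathbf T=\{2\ell-1:\ell\in\Lambda\}$.*

*(c) A plant with no costs, fixed demands and one delivery of variable size, whose MIP is feasible for some $N$ if and only if $\Lambda\ne\emptyset$.*

*In each case and for every admissible $N$, the relaxation is feasible and both subproblems describe integral polytopes.*

**Proof.** *Common part.* Add to the VASS two new states, joined only to each other by two *dummy* transitions of opposite directions and no effect. This does not change $\Lambda$.

Take one signal for each transition, and put all these signals in a *control group*. Take also a group $\{a,a^\circ\}$, and a group $\{\omega\}$ whose signal is necessarily always on.

There is an initially empty tank for each counter and for each state other than $q_f$. A transition drains the tank of its tail, fills the tank of its head (if the head is not $q_f$), and acts on the counter tanks according to its vector. Signal $a$ fills the tank of $q_0$.

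Let $C_n$ be the total level of the state and counter tanks. We add an *end tank* with level $N-n-C_n$, using $\omega$ for the term $n$. Its coefficients lie in $\{0,1,-1\}$ because the VASS is normalized. Eq. (10) now forces $C_N=0$.

We use two facts about binary schedules.

*Fact 1.* Suppose that the net supply to the tank of $q_0$ from signals other than transitions is zero in every period, except for at most one period in which it is 1. Then the transitions that fire, if there are any, form an accepting run.

Indeed, at most one transition fires per period, and it is not a loop. It can fire only if its tail holds the single supplied unit, and it moves that unit to its head. The fired transitions therefore form a walk from $q_0$, with nonnegative counters. Since $C_N=0$, the walk ends at $q_f$ with all counters at zero.

*Fact 2.* Suppose that an accepting run of length $\ell$ is fired in the last $\ell$ periods, and that one unit is supplied in the first of these periods or in the period just before it. Then the state, counter and end tanks stay nonnegative.

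Only the end tank needs checking. When $t\ge1$ transitions remain, the counters sum to at most $t-1$, because the last transition changes no counter. Hence $C_n\le t$.

It remains to ensure that at most one unit is supplied. We do this in three ways, and apply Proposition 4 each time.

*(a)* Add a tank $F$ with initial level 1, drained by $a$. Give it holding cost 1, and give its valve processing cost 1. By Eq. (5), the total cost is

$$N^2-\sum_n(N-n+1)w_{an}+N\sum_nw_{an}=N^2+\sum_n(n-1)w_{an}.$$

The value $N^2$ is attained by switching $a$ off and running both dummy transitions at level $1/2$. Thus a solution is optimal exactly when $a$ is off after period 1.

In a binary optimal solution a transition fires in every period, so $N\in\Lambda$ by Fact 1. Conversely, if $N\in\Lambda$, run $a$ in period 1 only and apply Fact 2.

*(b)* Add a signal $a'$ to the control group, and let it drain the tank of $q_0$. Add a tank $F$ with initial level 1 and holding cost 1, drained by both $a$ and $a'$.

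The level of $F$ at time $n$ is at least $\max(0,N-2n)$. Equality holds for all $n$ if $a$ and $a'$ both have cumulative level $\min(n,N/2)$ and the two dummy transitions share the rest of the control group equally. Thus a solution is optimal exactly when equality holds for all $n$.

In a binary optimal solution, both $a$ and $a'$ therefore run in the first $\lfloor N/2\rfloor$ periods. If $N$ is even, neither runs again. A transition must then fire although nothing has been supplied, which is impossible.

If $N=2\ell-1$, exactly one of $a$ and $a'$ runs in period $\ell$, and neither runs later. It cannot be $a'$, since the tank of $q_0$ would become negative. So $a$ supplies one unit, and a transition fires in each of the last $\ell$ periods. By Fact 1, $\ell\in\Lambda$. The converse follows from Fact 2.

*(c)* Take dates $1/2$ and $1$, so that the admissible $N$ are the even numbers. Add a tank $F$ with zero capacity and initial level 0, drained by $a$. It may receive a delivery of any size in $[0,1]$ at date $1/2$. Then $a$ can run only in period $N/2$. Add a signal $a'$ to the control group, which drains only a new tank with initial level $1/2$.

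The relaxation is feasible: switch $a$ off, run $a'$ in the first half of the horizon, and run both dummy transitions at level $1/2$ in the second half. In a binary solution, $a'$ runs at most $N/2$ times, so some transition fires. Fact 1 gives $\Lambda\ne\emptyset$. Conversely, for $\ell\in\Lambda$ take $N=2\ell$, run $a'$ in the first $\ell$ periods and $a$ in period $\ell$, and apply Fact 2.

Finally, consider the two subproblems in any of the three plants. The assignment constraints involve disjoint sets of variables, so they describe an integral polytope. Eq. (4) has a totally unimodular node-arc incidence matrix. Its right hand sides and bounds are integral for every admissible $N$, so its polytope is integral as well. □

### 5.3. Consequences

**Theorem 6.** *For plants as in Section 3, the following hold.*

*(a) A set of positive integers equals $\mathbf T$ for some plant if and only if it is ultimately periodic. The plant can be chosen simple.*

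*(b) Deciding whether $\mathbf T\ne\emptyset$ is Ackermann-complete. It remains so for simple plants, even if $\mathbf T$ is known either to be empty or to contain all but finitely many positive integers.*

*(c) Deciding whether the MIP is feasible for some $N$ is Ackermann-complete, also for simple plants.*

*(d) No primitive recursive function of the encoding length bounds the smallest tight $N$, or the smallest feasible $N$, for all simple plants that have one.*

**Proof.** (a) Necessity is Theorem 4. For sufficiency, let $\mathbf U$ have threshold $t$ and period $p$. Take a VASS without counters, with states $0,\dots,t+2p-1$ and $q_f$, and initial state 0. It has arcs from each numbered state to the next, and from $t+2p-1$ back to $t$. It also has an arc from $i$ to $q_f$ whenever $i+1\in\mathbf U$. This VASS is normalized and has $\Lambda=\mathbf U$. Apply Theorem 5(a).

(b) The upper bound follows from Theorems 3 and 4, and hardness follows from Theorems 3 and 5(a). For the last claim, attach to $q_0$ two cycles of lengths 2 and 3 that change no counter. Then $\Lambda$ is empty or contains all but finitely many positive integers.

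(c) For the upper bound, set all costs to zero and use (b). Hardness follows from Theorems 3 and 5(c).

(d) Such a bound would allow us to decide the problem in (b) or (c) by solving the MIP and its relaxation for every $N$ up to the bound. This would take primitive recursive time, which is impossible. □

## 6. Illustration and discussion

Consider one unit with two tasks, which consume a feed at rates 3 and 1. The feed has on-hand inventory 1 and holding cost 1. There are no other costs and no storage limits. A solution is optimal exactly when the scaled feed inventory is $\max(0,N-3n)$ for all $n$.

The fast task therefore runs for $\lfloor N/3\rfloor$ periods, and the next period must consume the remainder of $N$ modulo 3. A binary solution can consume 0 or 1, but not 2. Hence

$$\mathbf T=\{N: N\not\equiv2\pmod 3\}.$$

In particular, $N=4$ is tight and $N=8$ is not. Halving a tight period length can reopen the gap, and tight period lengths need not satisfy a divisibility condition.

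One might expect fine grids to make the problem easy, since reachability in the continuous relaxation of a Petri net is decidable in polynomial time (Fraca & Haddad, 2015). Theorem 5 shows why they do not. The formulation can single out one batch however fine the grid is, and one batch is enough to mark the current state of a VASS.

This effect does not rest on a single modeling convention. Part (a) of Theorem 5 uses the fact that holding costs are charged at the ends of periods, and part (c) uses the fact that storage limits are checked only at time points. The mechanism in part (b) needs neither. Its inventory bound is attained at all time points simultaneously, so the optimal solutions are the same for any positive weights on these points, including those of the trapezoidal rule.

Our results concern an exactly zero gap for given costs, and feasibility. We make no claim about integrality of the entire polytope or about the grid needed for a small positive gap. Proposition 1 uses the fact that consecutive periods interact only through inventories, so the proof of Theorem 4 does not cover changeovers or transfer delays.

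## 7. Conclusions

For the material balance subproblem, a suitable period length follows from the divisibility properties of the data. For the complete formulation, the tight numbers of periods still follow an eventually periodic pattern that can be computed, and every such pattern occurs. However, deciding whether any period length is tight, or even feasible, is equivalent to Petri net reachability. No general rule of primitive recursive complexity can select such a period length, even when both subproblems are integral.
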